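# A SHORT PROOF OF THE CONVERGENCE OF SOR AND JOR TYPE METHODS FOR CONVEX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable linear complementarity problem whose matrix is symmetric positive semidefinite with positive diagonal. De Pierro and Iusem proved that almost cyclic SOR and a weighted Jacobi method, with relaxation parameters in $[\varepsilon,2-\varepsilon]$, converge to a solution, linearly if the limit is nondegenerate. We give a short self-contained proof, which yields the linear rate at degenerate limits as well. It uses no dual method, no error bound for the solution set and no theorem on linear inequalities.

Running title: **A Short Convergence Proof for LCP.**

## 1. Introduction

This paper concerns the linear complementarity problem (*LCP*)

$$
z\ge 0,\qquad Mz+b\ge 0,\qquad z^t(Mz+b)=0. \tag{1}
$$

Throughout, $M=(m_{ij})$ is a symmetric positive semidefinite $n\times n$ matrix with positive diagonal, $b\in\mathbb R^n$, and (1) has at least one solution. The solution set may be unbounded, so even the boundedness of a sequence $\{z^k\}$ produced by SOR or JOR is not evident.

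De Pierro and Iusem [3, Theorems 3.1 and 3.2] proved that $\{z^k\}$ converges to a solution $z^*$ for the two methods of Section 2, and that the rate is linear when $z^*+Mz^*+b>0$. Their proof rests on the linear convergence of Hildreth's method for a dual problem, established separately in [8]; see also [4]. Luo and Tseng proved convergence for regular splittings in [10]. They obtained linear rates without nondegeneracy in [11] and, for almost cyclic coordinate descent, in [12].

The shortest proofs known to us follow the scheme of [11]. For the quadratic function $f$ associated with (1), they establish three properties:

(i) each step lowers $f$ by at least a fixed multiple of its squared length;

(ii) the violation of (1) at $z^k$ is bounded by a multiple of the lengths of the neighbouring steps;

(iii) the distance from $z^k$ to the solution set is controlled by that violation, or by the excess of $f$ over its minimum.

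The first two are direct computations, and (i) is already in Mangasarian [13]. The difficulty lies in (iii). In the convex case one describes the solution set as a polyhedron, applies Hoffman's theorem on linear inequalities [7], and converts the resulting distance estimate into an estimate for $f$. See Wang and Lin [15], or the concise version for exact cyclic minimization on a box given by Gladin and Ibodova [6, Appendices A and B.2].

We keep (i), (ii) and the usual final summation of a geometric series, and dispense with (iii). We compare $z^k$ with a minimizer $y$ of $f$ on the *subspace* of vectors that vanish wherever $z^k$ does. The point $y$ solves a system of linear equations and may have negative components. This does no harm, because for large $k$ the value $f(y)$ must equal $\lim_j f(z^j)$. The argument, given in Proposition 3.3, uses only that affine subspaces of $\mathbb R^n$ are closed and that symmetric matrices can be diagonalized.

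The estimate used on each subspace is the quadratic case of the Polyak–Łojasiewicz inequality [14]. Inequalities of this type for constrained quadratic problems appear in [5] and [9]. Working on one face or stratum at a time is also a known idea; see [1] and, closest to our setting, Chen, Pan and Qi [2, Lemma 3.2]. The inequality in [2] holds near a given point, whereas we argue along the sequence and need no accumulation point in advance. Our contribution is this shortcut; we do not claim the removal of nondegeneracy as new. None of the cited results is used in the proofs.

## 2. The Quadratic Function and the Algorithms

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm, and let $f(z)=\frac12\langle z,Mz\rangle+\langle b,z\rangle$. For all $y,z\in\mathbb R^n$,

$$
f(z)-f(y)=\langle My+b,\,z-y\rangle+\tfrac12\langle z-y,\,M(z-y)\rangle. \tag{2}
$$

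If $y$ solves (1) and $z\ge0$, both terms on the right are nonnegative. Hence $f$ is bounded below on $\mathbb R^n_+$.

### The Algorithms

Let $I=\{1,\dots,n\}$ and let $e^1,\dots,e^n$ be the canonical basis.

**Definition 2.1.** A sequence $\{i(k)\}_{k\ge0}$ in $I$ is *almost cyclic* if, for some integer $r\ge1$, any $r$ consecutive terms include every element of $I$.

Both methods start at an arbitrary $z^0\ge0$ and use parameters $\alpha_k\in[\varepsilon,2-\varepsilon]$, where $\varepsilon>0$ is fixed. We write $w^k=Mz^k+b$.

**The Sequential Algorithm (SA).** Given an almost cyclic sequence $\{i(k)\}$, set

$$
z^{k+1}=z^k-\min\{z_i^k,\ \alpha_kw_i^k/m_{ii}\}\,e^i,\qquad i=i(k). \tag{3}
$$

**The Parallel Algorithm (PA).** Given weights $\lambda_i>0$ with $\sum_{i\in I}\lambda_i=1$, set

$$
z_i^{k+1}=z_i^k-\lambda_i\min\{z_i^k/\lambda_i,\ \alpha_kw_i^k/m_{ii}\},\qquad i\in I. \tag{4}
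$$

(Formula (9) of [3] has the squared norm of the $i$-th row of $M$ in place of $m_{ii}$. Formulas (11) and (28) there show that this is a misprint. Indeed, with that denominator and $M=\operatorname{diag}(\frac14,\frac14)$, $b_i=-\frac14$, $\lambda_i=\frac12$, $\alpha_k=1$, $z^0=0$, the iterates would alternate between $(0,0)$ and $(2,2)$.)

To treat the methods together, put $I_k=\{i(k)\}$ and all $\lambda_i=1$ for SA, and put $I_k=I$ and $r=1$ for PA. In both cases $\sum_{i\in I_k}\lambda_i=1$, and any $r$ consecutive sets $I_k$ cover $I$. Define

$$
d^k=z^{k+1}-z^k,\qquad q_i^k=\frac{m_{ii}}{\alpha_k\lambda_i},\qquad Q=\max_{i\in I}\frac{m_{ii}}{\varepsilon\lambda_i},
$$

so that $m_{ii}/2\le q_i^k\le Q$. Then $d_i^k=-\min\{z_i^k,w_i^k/q_i^k\}$ for $i\in I_k$, and $d_i^k=0$ otherwise. Consequently $z^k\ge0$ for all $k$ and, for $i\in I_k$,

$$
w_i^k+q_i^kd_i^k\ge0,\quad\text{with equality if } z_i^{k+1}>0. \tag{5}
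$$

## 3. Convergence Results

Every statement in this section applies to both SA and PA. The first two propositions are the standard properties (i) and (ii). Let $\sigma=\frac{\varepsilon}{4}\min_i m_{ii}$.

**Proposition 3.1.** *For all $k\ge0$, $\ f(z^k)-f(z^{k+1})\ge\sigma\|d^k\|^2$.*

**Proof.** For $i\in I_k$, either equality holds in (5) or $d_i^k=-z_i^k\le0$. In both cases $w_i^kd_i^k\le-q_i^k(d_i^k)^2$. Since $d^k=\sum_{i\in I_k}\lambda_i(d_i^k/\lambda_i)e^i$ and $u\mapsto\langle u,Mu\rangle$ is convex,

$$
\langle d^k,Md^k\rangle\le\sum_{i\in I_k}\frac{m_{ii}}{\lambda_i}(d_i^k)^2=\alpha_k\sum_{i\in I_k}q_i^k(d_i^k)^2.
$$

Therefore, by (2),

$$
f(z^k)-f(z^{k+1})\ge\Big(1-\frac{\alpha_k}{2}\Big)\sum_{i\in I_k}q_i^k(d_i^k)^2\ge\sigma\|d^k\|^2. \qquad\square
$$

Since $f$ is bounded below on $\mathbb R^n_+$, the values $f(z^k)$ decrease to a finite limit $f_\infty$. Define

$$
\delta_k=f(z^k)-f_\infty,\qquad \kappa=(\|M\|+Q)\sqrt{r/\sigma},\qquad s_k=\kappa\sqrt{\delta_{k-r}-\delta_k}\quad(k\ge r).
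$$

Both $\delta_k$ and $s_k$ tend to zero.

**Proposition 3.2.** *For $k\ge r$ and $i\in I$ we have $w_i^k\ge-s_k$. If $z_i^k>0$, then $|w_i^k|\le s_k$.*

**Proof.** Let $j$ be the last index before $k$ with $i\in I_j$. Then $j\ge k-r$ and $z_i^{j+1}=z_i^k$. By (5), the number $v=w_i^j+q_i^jd_i^j$ is nonnegative, and it is zero if $z_i^k>0$. Moreover,

$$
|w_i^k-v|\le\|M\|\,\|z^k-z^j\|+Q\|d^j\|\le(\|M\|+Q)\sum_{l=k-r}^{k-1}\|d^l\|\le s_k,
$$

where the last step uses the Cauchy–Schwarz inequality and Proposition 3.1. $\square$

For $J\subseteq I$, let $M_J$ and $z_J$ denote the principal submatrix and the subvector indexed by $J$. Let $\mu$ be the least positive number that is an eigenvalue of some $M_J$. Diagonalizing $M_J$ gives

$$
0\le\mu\langle u,M_Ju\rangle\le\|M_Ju\|^2\qquad\text{for all }u\in\mathbb R^J. \tag{6}
$$

Put $c=n\kappa^2/(2\mu)$ and $\theta=c/(1+c)\in(0,1)$.

**Proposition 3.3.** *There exists $K$ such that $\delta_{k+r}\le\theta\,\delta_k$ for all $k\ge K$.*

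**Proof.** Let $J$ be a set that equals the support $\{i:z_i^k>0\}$ for infinitely many $k\ge r$, and consider only those $k$. By Proposition 3.2,

$$
\|M_Jz_J^k+b_J\|^2=\|w_J^k\|^2\le ns_k^2\longrightarrow0.
$$

The affine subspace $\{M_Ju+b_J:u\in\mathbb R^J\}$ is closed, so it contains $0$. Thus we can fix $y\in\mathbb R^n$, vanishing outside $J$, with $(My+b)_J=0$. (If $J$ is empty, $y=z^k=0$.) Then $\langle My+b,z^k-y\rangle=0$, and $u=(z^k-y)_J$ satisfies $M_Ju=w_J^k$. By (2) and (6),

$$
0\le f(z^k)-f(y)=\tfrac12\langle u,M_Ju\rangle\le\frac{ns_k^2}{2\mu}=c\,(\delta_{k-r}-\delta_k). \tag{7}
$$

Letting $k\to\infty$ in (7) shows that $f(y)=f_\infty$. Hence (7) says that $\delta_k\le c(\delta_{k-r}-\delta_k)$, that is, $\delta_k\le\theta\delta_{k-r}$.

Since $I$ has finitely many subsets, the support of every sufficiently late iterate occurs infinitely often. The last inequality therefore holds for all large $k$. $\square$

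Let $\rho=\theta^{1/(2r)}\in(0,1)$ and $B=\big((1-\rho)\sqrt{\sigma\theta}\big)^{-1}$.

**Theorem 3.1.** *Let $M$ be symmetric positive semidefinite with positive diagonal, and let (1) be solvable. For any $z^0\ge0$ and any parameters $\alpha_k\in[\varepsilon,2-\varepsilon]$, the sequence $\{z^k\}$ of SA or PA converges to a solution $z^*$ of (1), and $\|z^k-z^*\|=O(\rho^k)$.*

**Proof.** For $k\ge K$ and $j\ge0$, Propositions 3.1 and 3.3 give

$$
\sigma\|d^{k+j}\|^2\le\delta_{k+j}\le\theta^{\lfloor j/r\rfloor}\delta_k\le\rho^{2j}\delta_k/\theta.
$$

So $\sum_l\|d^l\|<\infty$, and $\{z^k\}$ has a limit $z^*\ge0$. Summing the tail of the series, we obtain

$$
\|z^{k+j}-z^*\|\le B\rho^j\sqrt{\delta_k}\qquad(k\ge K,\ j\ge0), \tag{8}
$$

which for $k=K$ is the stated rate. Let $w^*=Mz^*+b$. Passing to the limit in Proposition 3.2 gives $w^*\ge0$, and $w_i^*=0$ whenever $z_i^*>0$. Thus $z^*$ solves (1). $\square$

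This proves both theorems of [3], whether or not $z^*$ is degenerate. The linear rate can also be expressed as a contraction of the error.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, for all sufficiently large $k$ and all $j\ge0$,*

$$
\|z^{k+j}-z^*\|\le B\sqrt{\|M\|/2}\;\rho^j\,\|z^k-z^*\|.
$$

*In particular, there is an integer $p\ge1$ such that $\|z^{k+p}-z^*\|\le\frac12\|z^k-z^*\|$ for all large $k$.*

**Proof.** If $w_i^*>0$, then $w_i^k>s_k$ for large $k$, so $z_i^k=0=z_i^*$ by Proposition 3.2. Hence $\langle w^*,z^k-z^*\rangle=0$ for large $k$. Since $f(z^*)=f_\infty$, (2) gives

$$
\delta_k=\tfrac12\langle z^k-z^*,M(z^k-z^*)\rangle\le\tfrac12\|M\|\,\|z^k-z^*\|^2. \tag{9}
$$

Substituting (9) in (8) completes the proof. $\square$

**Remark 3.1.** The constants $\rho$ and $B$ do not depend on $b$ or $z^0$. The index from which the estimates hold may depend on both, and the proof gives no bound for it. Error bounds, in contrast, yield contraction estimates valid from the first iteration [6, 15].

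**Remark 3.2.** Write $M=AA^t$, and let $x^k=-A^tz^k$ be the dual iterates of [3], with limit $x^*=-A^tz^*$. By (9), $\delta_k=\frac12\|x^k-x^*\|^2$ for large $k$, so Proposition 3.3 becomes $\|x^{k+r}-x^*\|\le\sqrt\theta\,\|x^k-x^*\|$. The linear convergence of the dual methods, which [3] takes from [8] as its starting point, thus follows as a consequence.
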